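# SEQUENTIAL DENSITY ESTIMATORS THAT BEAT THE MINIMAX RATE IN THE REALIZED SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

**Summary.** The minimax rate for estimating a density on $R^p$ of Hölder smoothness $s$ at a point from $n$ observations is $n^{-s/(2s+p)}$. We show that this ceases to be a lower bound when $n$ is replaced by a stopping time $N$. For densities with a known upper bound and $s\ne p/2$, the best uniform rate in terms of the realized sample size is

$$N^{-s/(2s+p)}(\log\log N)^{-\min(s,\,p/2)/(2s+p)}.$$

One explicit randomized procedure, with $t\le N\le t^{1+o(1)}$, attains this rate in quadratic mean for all such $s$ in a given compact interval and all Hölder constants. Thus Lepski's logarithmic penalty for adaptation also disappears. For $s=p/2$ our upper and lower bounds differ by a factor $(\log\log\log N)^{5/4}$. The classical rate cannot be improved under Isogai's condition on $N$, if the norming constants in that condition do not depend on the density.

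*Mathematics Subject Classifications.* Primary 62G07; secondary 62L12, 62C20.

*Key words and phrases.* Sequential density estimation, stopping rule, minimax rate, adaptation, exponential tilting.

## 1. Introduction

Suppose that $X_1,X_2,\dots$ are drawn independently from an unknown density $f$ on $R^p$, and that $f(x)$ is to be estimated after a random number $N=N(t)$ of observations. Carroll [3], Stute [13] and Isogai [8] proved central limit theorems for stopped kernel estimators. In [8] the error is multiplied by $(Nh_N^p)^{1/2}$, where $h_N$ is the bandwidth. The stopping rule need only satisfy $N(t)/\tau(t)\to\theta$ in probability, for constants $\tau(t)$ and a positive random variable $\theta$. These theorems say that an estimator stopped at $N$ is as accurate as one based on a fixed sample of that size.

We ask whether it can be more accurate. For a fixed sample size the limits are well known. Farrell [7] and Stone [12] showed that the optimal rate on a class of smoothness $s$ is $n^{-s/(2s+p)}$. Faster convergence is possible at individual functions (Brown, Low and Zhao [2]), but not uniformly. If $s$ is unknown, even this rate is out of reach in quadratic mean, and $n$ must in general be replaced by $n/\log n$ (Lepski [10], Brown and Low [1]).

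Earlier results on random sample sizes suggest no improvement. In the sequential minimax theory of Efromovich [5] the cost of a rule is a moment of $N$, and the usual rates persist. Kirichenko and Grünwald [9] normalize the loss by a function of the realized sample size, as we do, but let an adversary choose the stopping time. The parametric rate then deteriorates by an iterated logarithm.

We prove that when the statistician chooses the stopping time, the nonparametric rate *improves* by a power of the iterated logarithm, uniformly over the class. We find the exact power, which changes form at $s=p/2$, and we attain it without knowing $s$. For example, for $p=1$, $s=2$, and adaptation over a range of smoothness extending beyond $2$, the optimal rates are

| | $s$ known | $s$ unknown |
|---|---|---|
| fixed sample size | $n^{-2/5}$ | $n^{-2/5}(\log n)^{2/5}$ |
| stopping time | $N^{-2/5}(\log\log N)^{-1/10}$ | $N^{-2/5}(\log\log N)^{-1/10}$ |

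The idea is to sample in stages of geometrically increasing size and to oversmooth, so that the bias dominates the error. The bias at a given stage can be measured accurately some stages later. It therefore suffices to find two stages at which the normalized biases nearly agree. To do so, we mark the rare stages at which the data show a large fluctuation in a randomly chosen direction. The marked stages form an exponentially tilted sample of all stages, and under a typical tilt the normalized bias has small variance. We stop at the second mark and correct the estimator by the bias at the first.

Drucker [4] and Qiao and Valiant [11] showed that the freedom to choose a time window permits accurate prediction of averages of an arbitrary bounded sequence. Our Lemma 1 is in that spirit, although it concerns a single term and has a different proof. Reducing variances by a random linear tilt is a familiar device in statistical mechanics; see, for example, Eldan [6]. The comparisons between bandwidths in our adaptive procedure come from Lepski's method [10]. The lower bound uses perturbations of the kind found in [7] and [12], placed at all scales at once.

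Section 2 states the results, and Section 3 contains the constructions and proofs.

## 2. Main Results

The point $x\in R^p$ and a number $D>0$ are fixed throughout. For $s>0$ and $y\ge1$ put

$$r(s)=\frac{s}{2s+p},\qquad \kappa(s)=\frac{\min(s,p/2)}{2s+p},\qquad \ell(y)=\log(e+\log y),$$

and

$$\rho_s(n)=n^{-r(s)}\ell(n)^{-\kappa(s)}. \tag{2.1}$$

Let $\chi_s(y)=1$ if $s\neq p/2$, and $\chi_s(y)=(1+\log\ell(y))^{5/2}$ if $s=p/2$. The parameter $t$ is a positive integer.

**Definition 1.** Let $s,L>0$, and let $k$ be the largest integer strictly less than $s$. The class $\Sigma(s,L)$ consists of the densities $f\le D$ on $R^p$ whose partial derivatives of order $k$ exist and are Hölder continuous with exponent $s-k$ and constant $L$.

**Definition 2.** Let $X_0$ be an auxiliary random element, independent of the observations, whose law does not depend on $f$. Put $\mathcal F_n=\sigma(X_0,X_1,\dots,X_n)$. A *sequential procedure* $(N,T)$ consists of a positive $(\mathcal F_n)$-stopping time $N$, almost surely finite under each density considered, and an $\mathcal F_N$-measurable real random variable $T$.

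**Definition 3.** A family $N(t)$ satisfies *Condition A on* $\Sigma(s,L)$ if there are numbers $\tau(t)\to\infty$, not depending on $f$, with the following property. Under each $f\in\Sigma(s,L)$, the ratio $N(t)/\tau(t)$ converges in probability to a finite positive random variable $\theta$, which may depend on $f$.

For a single $f$ this is the condition of [8]. Our first two theorems identify (2.1) as the optimal rate when $s\ne p/2$.

**Theorem 1.** *Let $0<s_0<s_1$. There are sequential procedures $(N(t),T(t))$, depending only on $x,p,D,s_0,s_1$, such that $t\le N(t)\le t^{1+o(1)}$ with a nonrandom $o(1)$, and such that for every $s\in[s_0,s_1]$ and $L>0$*

$$\sup_{f\in\Sigma(s,L)}E_f\left[\left(\frac{T(t)-f(x)}{\rho_s(N(t))}\right)^2\right]=O(\chi_s(t))\qquad\text{as } t\to\infty .$$

**Theorem 2.** *Let $s,L>0$. There is a constant $c=c(s,L,p,D)>0$ such that, for every $t$ and every sequential procedure with $N\ge t$,*

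$$\sup_{f\in\Sigma(s,L)}P_f\left\{|T-f(x)|\ge cN^{-r(s)}\ell(N/t)^{-\kappa(s)}\right\}\ge\frac14 .$$

*In particular, every sequential procedure satisfies $\sup_{f\in\Sigma(s,L)}P_f\{|T-f(x)|\ge c\rho_s(N)\}\ge1/4$.*

The third theorem shows how the gain depends on the freedom allowed to the stopping rule.

**Theorem 3.** *Let $s,L>0$.*

(i) *There are constants $c,C>0$, depending only on $s,L,p,D$, such that for all $1\le R\le t$*

$$c\,\ell(R)^{-2\kappa(s)}\le\inf\sup_{f\in\Sigma(s,L)}E_f\left[N^{2r(s)}(T-f(x))^2\right]\le C\,\ell(R)^{-2\kappa(s)}\chi_s(R),$$

*where the infimum is over the sequential procedures with $t\le N\le Rt$.*

(ii) *Let $(N(t),T(t))$ be sequential procedures. If $N(t)$ satisfies Condition A on $\Sigma(s,L)$, or if each $N(t)$ is a function of $X_0$ alone, then for some $c>0$*

$$\liminf_{t\to\infty}\sup_{f\in\Sigma(s,L)}P_f\left\{N(t)^{r(s)}|T(t)-f(x)|\ge c\right\}\ge\frac14 .$$

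**Remark 1.** Let $s\ne p/2$ and $L$ be known. Theorem 3(i) with $R=t$ and Chebyshev's inequality give intervals $T\pm C\alpha^{-1/2}\rho_s(N)$ with coverage at least $1-\alpha$ at every $f\in\Sigma(s,L)$. By Theorem 2, this order of length is optimal for $\alpha<1/4$.

**Remark 2.** The error is measured against the number of observations actually taken. We claim no gain in rate under a constraint on $\sup_fE_fN$, nor a practical advantage at moderate sample sizes. The criterion alone does not create the gain. For the mean $\mu$ of a normal law with unit variance, a standard normal prior gives posterior variance $1/(N+1)$ under every stopping rule, so that $\sup_\mu E_\mu[N(T-\mu)^2]\ge1/2$.

## 3. Proofs of Theorems

We may take $x=0$. The letters $c,C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

The first lemma is the source of the improvement. It makes no assumption on the vectors $v_k$ other than boundedness.

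**Lemma 1.** *Let $v_1,\dots,v_J\in R^m$ satisfy $|v_{ki}|\le B_i$. Let $u_1,\dots,u_m,z$ be independent, with $u_i$ uniform on $[-U_i,U_i]$ and $z$ uniform on an interval of length $Z$. Put $\pi_k=\exp(u\cdot v_k-z)$. Suppose that, given $(u,z)$, the indices $k=1,\dots,J$ are marked independently with probabilities $\alpha_k$, where*

$$\pi_k/2\le\alpha_k\le\pi_k\le1 .$$

*Let $G$ be the event that there are at least two marks, and on $G$ let $\nu'<\nu$ be the first two. Then, with an absolute constant $C$,*

$$E\left[(v_{\nu i}-v_{\nu' i})^2;G\right]\le C\left(\frac{B_i}{U_i}+\frac{B_i^2}{Z}\right),\qquad i=1,\dots,m .$$

**Proof.** Fix $i$. Set $v_k=0$ for $k>J$. For $y>0$ let $v(y)=v_{\lceil y\rceil}$, and let $h(y)$ be its $i$th coordinate. For $u\in R^m$ and real $\zeta$ define $Y=Y(u,\zeta)>0$ by

$$\int_0^Ye^{u\cdot v(y)}\,dy=e^{\zeta}. \tag{3.1}$$

Let $g(u,\zeta)$ and $V(u,\zeta)$ be the mean and variance of $h$ under the probability density $e^{u\cdot v(y)-\zeta}$ on $(0,Y)$.

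The functions $Y$ and $g$ are locally Lipschitz. They are smooth off the closed set where $Y$ is an integer, and this set is null because $Y$ is strictly increasing in $\zeta$. Off this set, (3.1) gives

$$e^{u\cdot v(Y)}\partial_\zeta Y=e^\zeta,\qquad e^{u\cdot v(Y)}\partial_{u_i}Y=-e^\zeta g .$$

Differentiating $g=e^{-\zeta}\int_0^Yh(y)e^{u\cdot v(y)}dy$, we find

$$\partial_\zeta g=h(Y)-g,\qquad \partial_{u_i}g=V+g^2-h(Y)g .$$

Hence, almost everywhere,

$$V=\partial_{u_i}g+\tfrac12\,\partial_\zeta(g^2). \tag{3.2}$$

Since $|g|\le B_i$, integration of (3.2) shows that for every real $a$

$$EV(u,z+a)\le B_i/U_i+B_i^2/(2Z). \tag{3.3}$$

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process independent of $(u,z)$, and put $Y_l=Y(u,z+\log(2\Gamma_l))$. Given $(u,z)$, the $Y_l$ form a Poisson process with intensity $\pi_k/2$ on $(k-1,k]$. Given $(u,z,\Gamma_3)$, the points $Y_1,Y_2$ are the order statistics of two independent draws from the density above, with $\zeta=z+\log(2\Gamma_3)$. So (3.3) yields

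$$E(h(Y_1)-h(Y_2))^2=2EV(u,z+\log(2\Gamma_3))\le 2B_i/U_i+B_i^2/Z. \tag{3.4}$$

Finally, let $k<l\le J$ and $S=\sum_{j<l}\pi_j/2$. Conditionally on $(u,z)$,

$$P\{\lceil Y_1\rceil=k,\ \lceil Y_2\rceil=l\}=\frac{\pi_k}{2}(1-e^{-\pi_l/2})e^{-S}\ge\frac{\pi_k\pi_l}{8}e^{-S},$$

whereas

$$P\{\nu'=k,\ \nu=l\}=\alpha_k\alpha_l\prod_{j<l,\ j\ne k}(1-\alpha_j)\le e^{1/2}\pi_k\pi_le^{-S}.$$

The expectation in the lemma is therefore at most $8e^{1/2}$ times the left side of (3.4). ∎

We next construct the procedure for a given smoothness. Fix a bounded Borel function $K$, supported in the unit ball, with integral one and with vanishing moments of orders $1,\dots,\lceil s_1\rceil$. Put

$$K_j(y)=2^{jp}K(2^jy),\qquad \mu_j=E_fK_j(X_1),\qquad d_j=\mu_j-\mu_{j-1}.$$

If $f\le D$, then $E_fK_j(X_1)^2\le C2^{jp}$. If $f\in\Sigma(s,L)$ with $s\le s_1$, Taylor's formula gives

$$|\mu_j-f(0)|\le CL2^{-js}. \tag{3.5}$$

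Fix a compact interval $I\subset(0,\infty)$ and a number $Q>0$. Until the end of the proof of Lemma 2, constants depend only on $p,D,K,I,Q$. The *basic procedure* has as inputs a number $\sigma\in I$ and integers $n,J$ with $100\le J\le\log n$. Write $q=2\sigma+p$ and $r=r(\sigma)$, and set

$$M=(\log J)^{1/2},\qquad m=\lceil4q^{-1}\log_2M\rceil,\qquad n_k=3^kn,$$

$$j_k=\lfloor q^{-1}\log_2(n_{k-1}/M^2)\rfloor,\qquad w_k=(2^{j_kp}/n_{k-1})^{1/2}.$$

These definitions imply

$$w_k\asymp n_k^{-r}M^{-p/q},\qquad 2^{-j_k\sigma}\asymp Mw_k,\qquad 2^{-(j_k+m)\sigma}\asymp(M^2n_k)^{-r}. \tag{3.6}$$

For $1\le i\le m$ and $1\le k\le J$ put

$$a_i=2^{ip/2},\qquad b_i=2^{i(p-2\sigma)/5},\qquad b=\sum_{i=1}^mb_i,\qquad U_i=\gamma M(b_i/b)^{1/2},$$

$$\xi_{ki}(y)=\frac{K_{j_k+i}(y)-K_{j_k+i-1}(y)}{a_iw_k},\qquad \xi_k=(\xi_{k1},\dots,\xi_{km}).$$

Here $\gamma>0$ is a small constant, chosen below.

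*Marking.* Draw $u_i$ uniformly from $[-U_i,U_i]$ and $z$ uniformly from $[M^2/3,\,2M^2/3]$, independently. At stage $k=1,\dots,J$ compute

$$W_k=\prod_{n_{k-1}<l\le2n_{k-1}}\left(1+\frac{u\cdot\xi_k(X_l)}{n_{k-1}}\right),$$

and use a fresh coin to mark the stage with probability $\min(1,e^{-z}W_k)$.

*Stopping and estimation.* If there are at least two marks, let $\nu'<\nu$ be the first two. Otherwise let $\nu=J$. Stop at $N=n_\nu$. Let $\bar\mu_j$ be the average of $K_j(X_l)$ over $2n_{\nu-1}<l\le n_\nu$, and put

$$T=\bar\mu_{j_\nu}+\frac{w_\nu}{w_{\nu'}}\left(\bar\mu_{j_{\nu'}+m}-\bar\mu_{j_{\nu'}}\right). \tag{3.7}$$

The second term is omitted if there are fewer than two marks.

The procedure does not use $X_1,\dots,X_n$, and $n\le N\le3^Jn$. To see that it is well defined, note that $\|u\|\le\gamma M$ and

$$|\xi_{ki}|\le C\left(n_{k-1}2^{(j_k+i)p}\right)^{1/2}. \tag{3.8}$$

Since $n\ge e^J$, it follows that

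$$|u\cdot\xi_k|/n_{k-1}\le C\gamma Ma_mw_k\le C\gamma M^2n^{-r}\le C\gamma .$$

We take $\gamma$ so small that this is at most $1/2$. Then $W_k>0$ whatever $f$ is.

**Lemma 2.** *The constant $\gamma$ can be chosen so that the following holds. If $f\le D$ and*

$$|\mu_j-f(0)|\le Q2^{-j\sigma}\qquad\text{for } j_1\le j\le j_J+m, \tag{3.9}$$

*then the basic procedure satisfies*

$$E_f\left[N^{2r(\sigma)}(T-f(0))^2\right]\le C(\log J)^{-2\kappa(\sigma)}\left(\min\{\log\log J,\ |2\sigma-p|^{-1}\}\right)^{5/2}.$$

**Proof.** We first check the hypotheses of Lemma 1 for $v_k=E_f\xi_k(X_1)$, regarding the marks as defined at all $J$ stages. By (3.6) and (3.9),

$$|v_{ki}|=\frac{|d_{j_k+i}|}{a_iw_k}\le B_i:=CM2^{-iq/2}.$$

Thus $|u\cdot v_k|\le C\gamma M^2$. The support of $\xi_{ki}$ has probability at most $C2^{-(j_k+i)p}$, so (3.8) gives

$$E_f|\xi_{ki}(X_1)\xi_{kl}(X_1)|\le Cn_{k-1}2^{-|i-l|p/2}.$$

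For fixed $u$ we obtain $E_f(u\cdot\xi_k(X_1))^2\le Cn_{k-1}\gamma^2M^2$. Choose $\gamma$ so that

$$|u\cdot v_k|\le M^2/12,\qquad E_f(u\cdot\xi_k(X_1))^2\le n_{k-1}M^2/12 .$$

Then $\pi_k=\exp(u\cdot v_k-z)$ satisfies

$$J^{-3/4}\le\pi_k\le J^{-1/4}. \tag{3.10}$$

Conditionally on $(u,z)$ the marks are independent, and $EW_k=(1+u\cdot v_k/n_{k-1})^{n_{k-1}}$. Still conditionally, we have

$$e^{-M^4/n}\pi_k\le E(e^{-z}W_k)\le\pi_k,\qquad E(e^{-z}W_k)^2\le J^{1/12}\pi_k^2\le J^{-1/6}\pi_k .$$

Now $y-y^2\le\min(1,y)\le y$ for $y\ge0$, and $e^{-M^4/n}-J^{-1/6}\ge1/2$ for $100\le J\le\log n$. Hence the conditional marking probability lies in $[\pi_k/2,\pi_k]$, and Lemma 1 applies with $Z=M^2/3$.

On $G^c$ one of the two halves of $\{1,\dots,J\}$ has no mark. From (3.10) we therefore get

$$P(G^c)\le2\exp(-J^{1/4}/5),\qquad E[3^{\nu'-\nu};G]\le J^{-1/4}\sum_{l\ge1}3^{-l}. \tag{3.11}$$

Let $\mathcal G$ be generated by $u$, $z$ and the marks. The observations with indices in $\bigcup_k(2n_{k-1},n_k]$ are independent of $\mathcal G$. Consequently

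$$\operatorname{Var}(T\mid\mathcal G)\le Cw_\nu^2\left(1+2^{mp}3^{\nu'-\nu}1_G\right).$$

As $2^{mp}\le CM^4$, (3.11) shows that $E[w_\nu^{-2}\operatorname{Var}(T\mid\mathcal G)]\le C$.

Next consider $\Delta=w_\nu^{-1}\{E(T\mid\mathcal G)-\mu_{j_\nu+m}\}$. On $G^c$ we have $|\Delta|\le\sum_ia_iB_i\le CM$, so $E[\Delta^2;G^c]\le C$. On $G$, (3.7) gives

$$\Delta=\sum_{i=1}^ma_i(v_{\nu'i}-v_{\nu i}).$$

Since $a_i^2B_i/U_i\le Cb_i^2b^{1/2}$ and $b\ge c$, Minkowski's inequality and Lemma 1 yield

$$E[\Delta^2;G]^{1/2}\le C\sum_{i=1}^ma_i\left\{(B_i/U_i)^{1/2}+B_i/M\right\}\le Cb^{5/4}.$$

Altogether $E[w_\nu^{-2}(T-\mu_{j_\nu+m})^2]\le Cb^{5/2}$. By (3.6) and (3.9),

$$E_f\left[N^{2r}(T-f(0))^2\right]\le C\left(M^{-2p/q}b^{5/2}+M^{-4r}\right). \tag{3.12}$$

The geometric sum $b$ is at most $C\max(1,b_m)\min\{m,|2\sigma-p|^{-1}\}$. Also $m\le C\log\log J$ and $b_m^{5/2}\asymp M^{2(p-2\sigma)/q}$. The lemma now follows from (3.12), because

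$$\max(M^{-2p/q},M^{-4\sigma/q})=(\log J)^{-2\kappa(\sigma)}.\qquad ∎$$

The lower bound requires two priors, one for each term in $\kappa(s)=\min\{r(s),\,1/2-r(s)\}$.

**Lemma 3.** *Let $s,L>0$, let $r=r(s)$, and let $a$ be either $r$ or $1/2-r$. There is a constant $c=c(s,L,p,D)>0$ with the following property. For each $t$ there is a prior on $\Sigma(s,L)$ such that every sequential procedure with $N\ge t$ satisfies*

$$\mathbf P\left\{|T-f(0)|\ge cN^{-r}\ell(N/t)^{-a}\right\}\ge3/10,$$

*where $\mathbf P$ is the joint law of $f,X_0,X_1,\dots$. For $a=r$ the prior can be taken independent of $t$.*

**Proof.** Write $q=2s+p$. Choose a density $f_0\in\Sigma(s,L/2)$ with $f_0\le D/2$ that equals a constant $c_0>0$ on the unit ball. It is obtained by dilating a smooth compactly supported density that is constant and positive near the origin. Let $\psi$ be smooth and supported in the unit ball, with $\int\psi=0$ and $\psi(y)=1$ for $\|y\|\le1/2$. For $|\omega_j|\le1$ put

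$$f_\omega=f_0+\sum_{j\ge0}\omega_j\psi_j,\qquad \psi_j(y)=\eta2^{-js}\psi(2^jy).$$

The number $\eta>0$ will be small and independent of $t$. The constants $C$ below depend on neither $\eta$ nor $t$.

Let $k$ be as in Definition 1. If $s-k<1$, the increment between $y$ and $y'$ of a $k$th derivative of $f_\omega-f_0$ is at most

$$C\eta\sum_j2^{-j(s-k)}\min(1,2^j\|y-y'\|)\le C\eta\|y-y'\|^{s-k}.$$

If $s-k=1$, the final bound still holds, because the derivatives of order $k+1$ of the $\psi_j$ are bounded by $C\eta$ and vanish off the disjoint shells $2^{-j-1}<\|y\|<2^{-j}$. So for small $\eta$ we have $f_\omega\in\Sigma(s,L)$, and $f_\omega\ge c_0/2$ on the unit ball.

Put $g_j=\psi_j/f_\omega$ on the unit ball and $g_j=0$ elsewhere. Under $f_\omega$,

$$Eg_j(X_1)=0,\qquad |g_j|\le C\eta2^{-js},\qquad Eg_j(X_1)^2\le C\eta^22^{-jq}. \tag{3.13}$$

Adding $\delta$ to $\omega_j$ adds $\delta\eta2^{-js}$ to $f_\omega(0)$ and multiplies the likelihood at time $n$ by $\prod_{l\le n}(1+\delta g_j(X_l))$.

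Let $\mathcal J=\{j\ge0:2^{jq}\ge t\}$, and put $\ell_j=\ell(2^{jq}/t)\ge1$ for $j\in\mathcal J$. Since $q>1$,

$$\sum_{j\in\mathcal J}e^{-5\ell_j}\le e^{-3}\sum_{i\ge0}(e+i\log2)^{-2}<1/20. \tag{3.14}$$

For $n\ge t$ define

$$j(n)=\left\lceil q^{-1}\log_2\left(n\,\ell(n/t)^{\pm1}\right)\right\rceil,$$

with the upper sign in case (a) below and the lower sign in case (b). Since $1\le\ell(y)\le y$, we have $j(n)\in\mathcal J$. The function $\ell(y)$ is Lipschitz in $\log y$ with constant $1/e$, so $|\ell_{j(n)}-\ell(n/t)|\le\ell(n/t)/2+q$. It follows that

$$\ell_{j(n)}\asymp\ell(n/t),\qquad\text{and}\qquad j(n)=j\ \text{ implies }\ n\le n_j^*:=\lfloor C2^{jq}\ell_j^{\mp1}\rfloor. \tag{3.15}$$

For numbers $\Delta_j$ to be specified, split $\{j(N)=j\}$ into the event $S_j$ on which $|T-f_\omega(0)|<\Delta_j$ and the remaining event $F_j$. Let $F=\bigcup_jF_j$.

(a) *The exponent $a=r$.* Let the $\omega_j$, $j\ge0$, be independent symmetric signs, and let $\Delta_j=\eta2^{-js}$. The likelihood ratio for reversing the sign of $\omega_j$ is

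$$\Lambda_{jn}=\prod_{l\le n}(1-2\omega_jg_j(X_l)),$$

which is a positive martingale under $f_\omega$. Put $\lambda=10\ell_j$. Since $\ell_j\le C2^{js}$, we have $2\lambda|g_j|\le1/2$ for small $\eta$. Moreover $(1+y)^{-\lambda}\le1-\lambda y+C\lambda^2y^2$ when $\lambda|y|\le1/2$. Thus (3.13) and (3.15) give, for small $\eta$,

$$E\Lambda_{jn_j^*}^{-\lambda}\le\exp(C\eta^2\ell_j)\le e^{\ell_j}.$$

Doob's inequality for the submartingale $\Lambda_{jn}^{-\lambda}$ yields

$$\mathbf P\Big\{\min_{n\le n_j^*}\Lambda_{jn}<1/2\Big\}\le2^{-10\ell_j}e^{\ell_j}\le e^{-5\ell_j}.$$

Reversing $\omega_j$ while keeping the data fixed maps $S_j$ into $F_j$. Changing measure on each event $\{N=n\}$, we obtain

$$\mathbf P(F_j)\ge\mathbf E[\Lambda_{jN};S_j]\ge\tfrac12\left(\mathbf P(S_j)-e^{-5\ell_j}\right).$$

Summing and using (3.14), we get $2\mathbf P(F)\ge1-\mathbf P(F)-1/20$, so $\mathbf P(F)\ge3/10$. Since $\Delta_{j(n)}\asymp n^{-r}\ell(n/t)^{-r}$, this case is proved.

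(b) *The exponent $a=1/2-r$.* Let $\omega_j=0$ for $j\notin\mathcal J$. For $j\in\mathcal J$ let the $\omega_j$ be independent, with densities proportional to $\exp(-20\ell_jy^2)$ on $[-1,1]$. Put $\delta_j=\ell_j^{-1/2}/10$ and $\Delta_j=\eta2^{-js}\delta_j/2$, and consider the event

$$G_j=\Big\{|\omega_j|\le1/2,\ \ \sum_{l\le n_j^*}g_j(X_l)^2\le10\ell_j\Big\}.$$

By the Gaussian tail bound, the first requirement fails with probability at most $2e^{-5\ell_j}$. For small $\eta$ we have $|g_j|\le1$, and (3.13) and (3.15) give $E\exp\sum_{l\le n_j^*}g_j(X_l)^2\le e^{\ell_j}$. Hence $\mathbf P(G_j^c)\le3e^{-5\ell_j}$.

Let $\Lambda^\pm$ be the factor by which the product of the prior density of $\omega_j$ and the likelihood at time $N$ changes when $\omega_j$ is replaced by $\omega_j\pm\delta_j$. It is zero if the new value is outside $[-1,1]$. On $S_j\cap G_j$,

$$\Lambda^+\Lambda^-=e^{-40\ell_j\delta_j^2}\prod_{l\le N}\left(1-\delta_j^2g_j(X_l)^2\right)\ge e^{-3/5},$$

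and so $\Lambda^++\Lambda^-\ge2e^{-3/10}\ge1$. The two shifts map $S_j$ to sets on which $T-f_\omega(0)$ lies in $(-3\Delta_j,-\Delta_j)$ and in $(\Delta_j,3\Delta_j)$, respectively. These are disjoint subsets of $F_j$. Therefore

$$\mathbf P(F_j)\ge\mathbf E[\Lambda^++\Lambda^-;S_j]\ge\mathbf P(S_j)-3e^{-5\ell_j}.$$

Summing gives $\mathbf P(F)\ge17/40$. Finally, $\Delta_{j(n)}\asymp n^{-r}\ell(n/t)^{r-1/2}$ by (3.15). ∎

With these lemmas we can prove the three theorems.

**Proof of Theorem 1.** We estimate the smoothness at a random starting time, run the basic procedure, and then protect its output against a wrong estimate. Let $t$ be large, and put

$$\varepsilon=\frac{p}{5(2s_1+p)},\qquad J=\lfloor(\log t)^\varepsilon\rfloor,\qquad H=\lfloor(\log t)^{1-\varepsilon}\rfloor,\qquad \delta=\frac1{\log t},$$

$$I=[s_0/2,\ s_1+1],\qquad j_-=\left\lfloor\frac{\log_2t}{2s_1+p+3}\right\rfloor,\qquad j_+=\left\lfloor\frac{\log_2t}{p+s_0/2}\right\rfloor .$$

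Every level of the form $(2\sigma+p)^{-1}\log_2t+o(\log t)$ with $\sigma\in I$ lies in $[j_-,j_+]$ for large $t$. Let $C_1=\sum_{i\ge0}2^{-is_0/2}$, let $C_2$ be an upper bound for $2^{j_+(2\delta+1/j_-)}$ over all large $t$, and put $Q=C_1C_2$. These numbers depend only on $p,s_0,s_1$. Finally, write

$$\hat\mu_j(n)=\frac1n\sum_{l\le n}K_j(X_l),\qquad e_j(n)=\ell(t)\left(\frac{2^{jp}\log t}{n}\right)^{1/2}.$$

The procedure has three steps.

1. Draw $\beta$ uniformly from $\{1,\dots,H\}$ and put $n=2^\beta t$. Let $\hat s$ be the largest multiple of $\delta$ in $I$ such that
$$|\hat\mu_j(n)-\hat\mu_{j-1}(n)|\le2^{-j\hat s}+3e_j(n)\qquad\text{for } j_-\le j\le j_+. \tag{3.16}$$
If there is none, take the smallest multiple of $\delta$ in $I$.

2. Run the basic procedure with inputs $\hat s,n,J$ and fresh randomization. Call the result $(N,T')$.

3. For $\sigma\in I$ let $i(\sigma)=\lceil(2\sigma+p)^{-1}\log_2(N/\log t)\rceil$. Project $T'$ successively onto the intervals
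$$A_j=[\hat\mu_j(N)-2e_j(N),\ \hat\mu_j(N)+2e_j(N)],\qquad j=i(\hat s),\ i(\hat s)+1,\dots,j_+,$$
and then onto $[0,D]$. The result is $T$.

We have $t\le N\le2^H3^Jt=t^{1+o(1)}$. Also,

$$2^{-j\sigma}\le\frac{e_j(N)}{\ell(t)}\ \text{ for } j\ge i(\sigma),\qquad e_{i(\sigma)}(N)\asymp\ell(t)\left(\frac{\log t}{N}\right)^{r(\sigma)}. \tag{3.17}$$

Fix $s\in[s_0,s_1]$, $L>0$ and $f\in\Sigma(s,L)$. From now on, constants and the meaning of "large $t$" may depend on $s$ and $L$, but not on $f$.

Let $\Omega_k$ be the event that $|\hat\mu_j(k)-\mu_j|\le e_j(k)$ for $j_--1\le j\le j_+$, and let $\Omega=\bigcap_{t\le k\le t^2}\Omega_k$. Since $e_{j_+}(t)\to0$, Bernstein's inequality gives

$$P_f(\Omega^c)\le Ct^2(\log t)\exp\{-c\,\ell(t)^2\log t\}\le t^{-3}.$$

As $|T-f(0)|\le D$ and $\rho_s(N)^{-2}\le Ct^2$, the event $\Omega^c$ contributes $o(1)$ to the normalized risk.

*A bound valid for every $\beta$.* For $j_-\le j\le j_+$ let $\phi(j)$ be the largest $\sigma\le s+J\delta$ such that $|d_i|\le2^{-i\sigma}$ for all $j_-\le i\le j$. The function $\phi$ is nonrandom and nonincreasing, and (3.5) shows that

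$$s-C\delta\le\phi(j)\le s+J\delta. \tag{3.18}$$

Put

$$j_\beta^*=\left\lfloor\frac{\log_2n}{2s+p}\right\rfloor,\qquad j_\beta'=j_\beta^*-J^2,\qquad j_\beta''=j_\beta^*+2J^2,\qquad \sigma_\beta=\phi(j_\beta'')-\delta .$$

If $j_-\le j\le j_\beta^*+J^2$, then

$$|\mu_j-f(0)|\le\sum_{j<i\le j_\beta''}|d_i|+C2^{-sJ^2}2^{-js}.$$

Since $j(\sigma_\beta-s)\le CJ$, the last term is at most $2^{-j\sigma_\beta}$ for large $t$. Therefore

$$|\mu_j-f(0)|\le C_12^{-j\sigma_\beta}\qquad\text{for } j_-\le j\le j_\beta^*+J^2. \tag{3.19}$$

For $j>j_\beta^*+J^2$, (3.5) and $N\le3^Jn$ give

$$|\mu_j-f(0)|+|d_j|\le C2^{-J^2/2}(2^{jp}/n)^{1/2}\le e_j(N)\le e_j(n). \tag{3.20}$$

By the definition of $\phi$ and (3.20), on $\Omega_n$ the multiple of $\delta$ in $(\sigma_\beta,\sigma_\beta+\delta]$ passes the test (3.16). So on $\Omega_n$ the estimate $\hat s$ satisfies (3.16), and $\hat s\ge\sigma_\beta$.

Combining (3.17), (3.19) and (3.20), we see that on $\Omega$, for large $t$,

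$$f(0)\in A_j\quad\text{for } i(\sigma)\le j\le j_+,\quad\text{whenever }\sigma\in I\text{ and }\sigma\le\sigma_\beta+2\delta+1/j_-. \tag{3.21}$$

Projection onto an interval containing $f(0)$ does not increase the distance to $f(0)$. Since $i(\sigma_\beta)\ge i(\hat s)$, the interval $A_{i(\sigma_\beta)}$ is used in Step 3. Thus on $\Omega$

$$|T-f(0)|\le4e_{i(\sigma_\beta)}(N)\le C\ell(t)(\log t/N)^{r(\sigma_\beta)}. \tag{3.22}$$

We now divide the values of $\beta$ into three sets, which depend on $f$ but not on the data.

*Case 1: $\phi(j_\beta')-\phi(j_\beta'')>\delta$.* Each integer lies in at most $CJ^2$ of the intervals $[j_\beta',j_\beta'']$. By (3.18) and monotonicity,

$$\sum_{\beta=1}^H\{\phi(j_\beta')-\phi(j_\beta'')\}\le CJ^3\delta .$$

Hence at most $CJ^3$ values of $\beta$ fall in this case. By (3.22) and $\sigma_\beta\ge s-C\delta$, their contribution on $\Omega$ to the normalized risk is at most

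$$CJ^3H^{-1}\ell(t)^3(\log t)^{2r(s)}\le C\ell(t)^3(\log t)^{-\varepsilon}\to0 .$$

Here we used $1-2r(s)\ge5\varepsilon$.

*Case 2: $\phi(j_\beta')-\phi(j_\beta'')\le\delta$ and $\phi(j_\beta')=s+J\delta$.* Now $\sigma_\beta\ge s+(J-2)\delta$. On $\Omega$, (3.22) gives, for large $t$,

$$|T-f(0)|\le C\ell(t)(\log t)^{1/2}e^{-cJ}N^{-r(s)}\le\rho_s(N).$$

*Case 3: $\phi(j_\beta')-\phi(j_\beta'')\le\delta$ and $\phi(j_\beta')<s+J\delta$.* There is an $i\in[j_-,j_\beta']$ with

$$|d_i|=2^{-i\phi(j_\beta')}\ge2^{-CJ}2^{-is}.$$

Since $i\le j_\beta^*-J^2$, we also have $e_i(n)\le\ell(t)(\log t)^{1/2}2^{-J^2/2}2^{-is}$. Thus $5e_i(n)\le|d_i|/2$ for large $t$. On $\Omega_n$, (3.16) then implies $2^{-i\hat s}\ge|d_i|/2$, and hence

$$\sigma_\beta\le\hat s\le\phi(j_\beta')+1/j_-\le\sigma_\beta+2\delta+1/j_-. \tag{3.23}$$

By (3.21), on $\Omega$ all the intervals used in Step 3 contain $f(0)$, so that $|T-f(0)|\le|T'-f(0)|$.

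By (3.18) and (3.23), $-C\delta\le\hat s-s\le CJ\delta$ on $\Omega_n$. The levels occurring in (3.9) are therefore within $CJ$ of $j_\beta^*$. At those levels (3.19) and (3.23) give

$$|\mu_j-f(0)|\le C_1C_22^{-j\hat s}=Q2^{-j\hat s}.$$

Consequently, on $\Omega_n$, Lemma 2 applies conditionally on $\beta,X_1,\dots,X_n$. The bounds on $\hat s-s$ also give

$$N^{r(s)}\le CN^{r(\hat s)},\qquad (\log J)^{\kappa(\hat s)}\asymp\ell(N)^{\kappa(s)},$$

$$\left(\min\{\log\log J,\ |2\hat s-p|^{-1}\}\right)^{5/2}\le C\chi_s(t).$$

So Case 3 contributes at most $C\chi_s(t)$ on $\Omega$. Adding the contributions of the three cases and of $\Omega^c$ proves the theorem. ∎

**Proof of Theorem 2.** Apply Lemma 3 with $a=\kappa(s)$, and bound the average over the prior by the supremum. The last assertion is the case $t=1$. ∎

**Proof of Theorem 3.** (i) The lower bound follows from Theorem 2, since $\ell(N/t)\le\ell(R)$.

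For the upper bound, choose $K$ with $s_1=s$. If $R<3^{100}$, take $N=t$ and let $T$ be the sample mean of $K_j$, with $j=\lfloor(2s+p)^{-1}\log_2t\rfloor$. Its normalized risk is bounded by a constant. If $R\ge3^{100}$, use the basic procedure with $\sigma=s$, $n=t$, $J=\lfloor\log_3R\rfloor$ and the constant $Q=CL$ of (3.5). Then $100\le J\le\log t$ and $t\le N\le Rt$, and Lemma 2 gives the bound.

(ii) Use the prior of Lemma 3 for $a=r=r(s)$, which does not depend on $t$. If $N(t)$ is a function of $X_0$, condition on its value and apply that lemma to the resulting procedure of fixed sample size.

Suppose instead that Condition A holds. For each $f\in\Sigma(s,L)$,

$$\lim_{R\to\infty}\limsup_{t\to\infty}P_f\{N(t)/\tau(t)\notin[1/R,R]\}=0 .$$

By Fatou's lemma and dominated convergence, the same holds with $\mathbf P$ in place of $P_f$. Choose $R$ for which this upper limit under $\mathbf P$ is at most $1/20$. Put $t'=\lceil\tau(t)/R\rceil$, and apply Lemma 3, with $t'$ in place of $t$, to the procedure $(\max\{N(t),t'\},T(t))$. When $N(t)/\tau(t)\in[1/R,R]$, we have $t'\le N(t)\le R^2t'$. Hence

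$$\liminf_{t\to\infty}\mathbf P\left\{N(t)^r|T(t)-f(0)|\ge c\,\ell(R^2)^{-r}\right\}\ge\frac3{10}-\frac1{20}=\frac14,$$

which gives the assertion. ∎
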